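\documentclass[11pt]{scrartcl}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\Sb}{\overline{S}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\inte}{\operatorname{int}}

\title{Necessary and sufficient conditions for local exponential stabilization of a musculoskeletal system by feed-forward tensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the ordinary differential equation of a musculoskeletal system with any number of viscous joints and arbitrarily routed wire-like muscles. The tensions are nonnegative functions of time alone, with no prescribed upper limit. For a system without load, we give a necessary and sufficient condition for some such input to make a target posture locally exponentially stable. A periodic co-contraction then suffices. The condition can hold even when every nonzero constant internal force is destabilizing. For muscles that can generate every torque, we also characterize the postures that can be stabilized under every viscosity and every load, and we prove that any smooth periodic movement through such postures can be stabilized. For instance, in an inertially coupled limb with one nondegenerate antagonistic pair per joint, one stabilizing pair is enough, even if all the other pairs are destabilizing.
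\end{abstract}

\tableofcontents

\section{Introduction}

How much of human motion can be produced without sensing is a basic question for both physiology and robotics. The equilibrium point hypothesis \cite{Fe} and the virtual trajectory hypothesis \cite{Ho} picture a limb that is drawn towards a commanded posture as if by a spring. For muscles that act as wires, such a spring has to come from the geometry of the muscular arrangement. One would like to know exactly which arrangements admit a feed-forward control.

Kino et al.\ \cite{K13,K17} examined this question for a 2-link-6-muscle arm, using constant tensions that balance at the target. In 2019, Kosugi, Kino, Goto and Matsutani \cite{KKGM} asked for a mathematical interpretation of the condition that makes feed-forward control possible. They obtained a sufficient condition for one link and two muscles with routing points. Their paper is our starting point. Later work treats geometric conditions for two links \cite{O20}, several joints \cite{O23,Ko25}, and path tracking \cite{Ki23}. These studies rest on the potential generated by the internal force, which must have a minimum at the target.

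In this paper, we allow any number of joints, any smooth muscular lengths, and any time dependence of the tensions. The dynamics is
\begin{equation}\label{meq}
M(\theta)\ddot\theta+C(\theta,\dot\theta)\dot\theta+D(\theta)\dot\theta+g(\theta)+J(\theta)^TF(t)=0,\quad t>0,
\end{equation}
where the vector $\theta$ of joint angles ranges over an open subset of $\RR^n$. The inertia $M$ and the viscosity $D$ are symmetric and positive definite. The Coriolis matrix $C$ is formed from the Christoffel symbols of $M$, so that
\begin{equation}\label{coriolis}
\dot M=C+C^T,\qquad \frac{\partial}{\partial\dot\theta}(C\dot\theta)=2C.
\end{equation}
The load $g$ represents gravity and passive elasticity. The muscular lengths are $q=(q_1,\dots,q_m)$, and $J:=\partial q/\partial\theta$. All these functions are smooth. Thus routing points, pulleys and multiarticular muscles are included. The system of \cite{KKGM} has $n=1$, $m=2$ and $g\equiv0$.

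A \emph{program} is a bounded measurable function $F:[0,\infty)\to[0,\infty)^m$. We call a target $\theta_d$ \emph{stabilizable} if, for some program, \eqref{meq} has an exponentially stable solution with $(\theta,\dot\theta)\to(\theta_d,0)$. Exponential stability is always meant locally; see Section \ref{sec:pre}.

The internal forces at a posture $\theta$ form the closed convex cone
\[
V:=\{v\in[0,\infty)^m \mid J(\theta)^Tv=0\}.
\]
The stiffness of $v$, that is, the Hessian of the potential $\lan v,q\ran$, is
\[
K_v:=\sum_{i=1}^m v_i\nabla^2q_i(\theta).
\]
The displacements that no internal force resists form the closed set
\[
N:=\{x\in\RR^n\mid \lan K_vx,x\ran\le0\ \text{ for all } v\in V\}.
\]

We aim to characterize stabilizability in terms of $N$. For $g\equiv0$, we prove that the only obstruction is a motion of the linearized system that can never be steered out of $N$ (Theorem \ref{thm:main}). In particular, compare the two statements
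\begin{align}
&\text{there is } v\in V \text{ such that }\lan K_vx,x\ran>0\text{ for every } x\ne0;\label{EA}\\
&\text{for every } x\neq0\text{ there is } v\in V\text{ such that }\lan K_vx,x\ran>0.\label{AE}
\end{align}
Exponential stability under constant tensions requires \eqref{EA}. For periodic tensions \eqref{AE} is enough, whatever the inertia and the viscosity are. The same exchange of quantifiers separates prestress stability from second-order rigidity in the theory of Connelly and Whiteley \cite{CW}. When the muscles can generate every torque, a second theorem covers arbitrary loads and periodic movements (Theorem \ref{thm:load}). Its proof builds the spring of the virtual trajectory hypothesis out of co-contractions.

Stabilization by periodic inputs is classical. We refer to \cite{Bu} for vibrational control and to \cite{Br} for Brockett's problem on time-varying gains. There the input may take both signs, whereas a muscle can only pull. The usual averaging argument uses an oscillation of size $1/\ep$ to gain a stiffness of order one. Here such an oscillation needs a mean tension of size $1/\ep$, whose negative stiffness can overwhelm the gain. We rely instead on the reciprocity of \eqref{meq} at the linear level, and we build programs that read the same forwards and backwards in time.

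Section \ref{sec:pre} collects known facts, and Section \ref{sec:cond} states the stability conditions. Sections \ref{sec:pf1}--\ref{sec:pf3} contain the proofs. Section \ref{sec:ex} works out stable and unstable cases.

\section{Preliminaries}\label{sec:pre}

With $Z=(\theta,\dot\theta)$, equation \eqref{meq} takes the form
\begin{equation}\label{first}
\dot Z=f_0(Z)+\sum_{i=1}^mF_i(t)f_i(Z)
\end{equation}
with smooth $f_i$. A solution $Z_*$ is \emph{exponentially stable} if there are $\delta,c,\gamma>0$ such that every solution with $|Z(s)-Z_*(s)|<\delta$ at some $s\geq0$ satisfies
\[
|Z(t)-Z_*(t)|\le ce^{-\gamma(t-s)}|Z(s)-Z_*(s)|\quad\text{for } t\ge s.
\]
We begin with Lyapunov's linearization theorem.

\begin{prop}[cf.\ Theorem 4.15 in \cite{Kh}]\label{prop:lin}
Let $F$ be a program, and let $Z_*$ be a solution of \eqref{first} that stays in a compact subset of the state space. Then $Z_*$ is exponentially stable if and only if the transition matrix of its variational equation satisfies $\|\Phi(t,s)\|\le ce^{-\gamma(t-s)}$ for $t\geq s\geq0$, with some $c,\gamma>0$.
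\end{prop}

No regularity in $t$ is needed here. Necessity follows by differentiating with respect to the initial value, and sufficiency by variation of constants and Gronwall's inequality. For periodic coefficients, the condition says that the monodromy matrix has spectral radius less than one.

\begin{prop}\label{prop:weak}
If matrix functions $A_j$ converge to $A$ weakly-$*$ in $L^\infty(0,T)$, then the solutions of $\dot\Phi_j=A_j\Phi_j$, $\Phi_j(0)=I$, converge uniformly to the solution of $\dot\Phi=A\Phi$, $\Phi(0)=I$.
\end{prop}

\begin{proof}
The $\Phi_j$ are uniformly bounded and uniformly Lipschitz. Every uniform limit of a subsequence solves $\Phi(t)=I+\int_0^tA\Phi\,ds$, and this equation has only one solution.
\end{proof}

The next proposition is used only in Section \ref{sec:pf2}. For (i) see \cite{JS,Kr}, and for (ii) see Chapters I, VI and VII of \cite{Kn}.

\begin{prop}\label{prop:lie}
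Let $\mathcal A$ be a set of real square matrices, $\fg$ the Lie algebra it generates, and $G$ the connected matrix Lie group with Lie algebra $\fg$.
\begin{itemize}
\item[(i)] The finite products of the matrices $e^{tA}$, $t\ge0$, $A\in\mathcal A$, form a set with nonempty interior in $G$.
\item[(ii)] If $\fg$ is closed under transposition and $\fg=[\fg,\fg]$, then $\fg$ is semisimple and $G$ is closed in the general linear group. Every element of $G$ can then be written as $Ue^H$, and also as $e^{H'}U$, with $U\in G$ orthogonal and $H,H'\in\fg$ symmetric.
\end{itemize}
\end{prop}

\section{Stability conditions of an $n$-joint-$m$-muscle musculoskeletal system}\label{sec:cond}

Fix a posture $\theta_d$, and evaluate $M$, $D$, $V$, $K_v$ and $N$ there. If $g\equiv0$ and $F(t)=v(t)\in V$, then $\theta_d$ is an equilibrium point of \eqref{meq}, with variational equation
\begin{equation}\label{lin}
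M\ddot x+D\dot x+K_{v(t)}x=0.
\end{equation}
We write its state as $z=(x,p)$, where $p=\dot x$. A \emph{co-contraction} is a locally bounded measurable function $v:[0,\infty)\to V$. A state $z\ne0$ is \emph{trapped} if, for every co-contraction, the solution of \eqref{lin} starting from $z$ satisfies $x(t)\in N$ for all $t\ge0$. We also use this definition when $D$ is replaced by $0$ in \eqref{lin}.

For comparison, we record the classical condition for constant tensions.

\begin{prop}\label{prop:const}
Let $g\equiv0$ and $F\equiv v\in V$. Then $\theta_d$ is exponentially stable if and only if $K_v$ is positive definite. If $K_v$ has a negative eigenvalue, then $\theta_d$ is unstable.
\end{prop}

\begin{proof}
Each characteristic root $\lambda$ satisfies $\bar x^T(\lambda^2M+\lambda D+K_v)x=0$ for some complex $x\neq0$. If $K_v$ is positive definite, this quadratic has positive coefficients, so $\operatorname{Re}\lambda<0$. Otherwise, the least eigenvalue of $\lambda^2M+\lambda D+K_v$ vanishes at some $\lambda\ge0$, and $\lambda>0$ if $K_v$ has a negative eigenvalue.
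\end{proof}

Our first theorem settles the problem for systems without load.

\begin{thm}\label{thm:main}
Let $g\equiv0$. The following are equivalent.
\begin{itemize}
\item[(a)] The target $\theta_d$ is stabilizable.
\item[(b)] For some smooth periodic co-contraction $F=v(t)$, the point $\theta_d$ is an exponentially stable equilibrium of \eqref{meq}.
\item[(c)] For each initial state there is a co-contraction, which may depend on that state, such that the state of \eqref{lin} tends to $0$.
\item[(d)] No state of \eqref{lin} is trapped.
\end{itemize}
\end{thm}

\begin{rem}
By (c)$\Rightarrow$(b), if \eqref{lin} can be stabilized by choosing the internal force with full knowledge of the state, then a clock is enough. For general switched linear systems, knowledge of the state does help \cite{SU,JM}.
\end{rem}

To treat loads and movements, we use two hypotheses on a posture.
\begin{itemize}
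\item[(A1)] $J$ has rank $n$, and $V$ contains a vector whose entries are all positive.
\item[(A2)] No state of the undamped equation $M\ddot x+K_{v(t)}x=0$ is trapped.
\end{itemize}
Hypothesis (A1) means that the muscles can generate every torque.

\begin{thm}\label{thm:load}
\begin{itemize}
\item[(i)] Let $\theta_r(t)$ be a smooth $T$-periodic movement, possibly constant, and assume (A1) and (A2) at every posture $\theta_r(t)$. Then, for every viscosity $D$ and every load $g$, there is a smooth $T$-periodic program with positive entries for which $\theta_r$ is an exponentially stable solution of \eqref{meq}.
\item[(ii)] If (A2) fails at $\theta_d$, then $\theta_d$ is not stabilizable for $D=M$ and $g\equiv0$.
\end{itemize}
Hence a posture satisfying (A1) is stabilizable for all $D$ and $g$ if and only if it satisfies (A2).
\end{thm}

Condition \eqref{AE}, that is, $N=\{0\}$, involves only the muscular arrangement. Up to arbitrarily small changes of the lengths, it is the exact condition for stabilizability under all positive definite $M$ and $D$.

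\begin{thm}\label{thm:geo}
\begin{itemize}
\item[(i)] If $N=\{0\}$, then (d) and (A2) hold for all $M$ and $D$. Moreover, let $g\equiv0$, and fix $D$ and a compact set $\mathcal M$ of positive definite matrices. Then one periodic co-contraction, with at most $2^n-1$ rectangular pulses per period, makes $\theta_d$ exponentially stable whenever $M(\theta_d)\in\mathcal M$.
\item[(ii)] If $N\ne\{0\}$, then for each $\ep>0$ there are constant positive definite $M$ and $D$ such that $\theta_d$ is not stabilizable for the system with $g\equiv0$ and lengths $q_i-\ep|\theta-\theta_d|^2$.
\end{itemize}
\end{thm}

For a given inertia, far less than \eqref{AE} is needed. The following tests make this explicit.

\begin{thm}\label{thm:tests}
\begin{itemize}
\item[(i)] For $n=1$, each of (d) and (A2) holds if and only if $K_v>0$ for some $v\in V$.
\item[(ii)] For $n=2$, (A2) holds if and only if $N\ne\RR^2$ and no closed sector with vertex $0$ and angle in $[0,\pi)$ is mapped into itself by all the matrices $-M^{-1}K_v$, $v\in V$.
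\item[(iii)] Let $m=2n$, and let joint $j$ be driven by its own pair of muscles, with lengths $q_{j,1}(\theta_j)$ and $q_{j,2}(\theta_j)$. Assume that, at the posture considered,
\[
q_{j,1}'<0<q_{j,2}'\quad\text{and}\quad w_j:=q_{j,1}''q_{j,2}'-q_{j,2}''q_{j,1}'\ne0\quad\text{for all } j.
\]
Join $j$ and $l$ by an edge if $M_{jl}\neq0$. Then (A1) holds, and (A2) holds if and only if each connected component of this graph contains a joint with $w_j>0$.
\item[(iv)] Suppose that, for one $v\in V$, the matrix $H=M^{-1}K_v$ is invertible and has a positive eigenvalue exceeding the modulus of each negative eigenvalue. If $H$ and $M^{-1}D$ have no common invariant subspace other than $\{0\}$ and $\RR^n$, then (d) holds.
\end{itemize}
\end{thm}

Up to a positive factor, $w_j$ is the second derivative of the potential studied in \cite{KKGM}. By (i), time dependence gains nothing for one unloaded joint. In (iii) with $g\equiv0$, constant tensions need $w_j>0$ at every joint. Test (iv) uses a single internal force, so it also applies to systems with only $n+1$ muscles.

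\begin{rem}
All these results are local. We do not estimate the basin of attraction or the size of the tensions, and errors may grow within one period before they contract. Stability slower than exponential is not considered.
\end{rem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:pf1}

Write \eqref{lin} as $\dot z=A_{v(t)}z$, and set
\[
A_v:=\begin{pmatrix}0&I\\-M^{-1}K_v&-M^{-1}D\end{pmatrix},\qquad
P_v:=\begin{pmatrix}I&0\\-M^{-1}K_v&I\end{pmatrix},\qquad
B:=\begin{pmatrix}D&M\\M&0\end{pmatrix}.
\]
Let $S$ be the semigroup of finite products of the matrices $e^{tA_v}$, $t\ge0$, $v\in V$. Let $\Sb$ be its closure in the space of all $2n\times2n$ matrices, singular ones included. We define
\[
\beta(z,z'):=\lan Bz,z'\ran,\qquad X^*:=B^{-1}X^TB.
\]
The indefinite form $\beta$ is the classical symmetrizer of a damped vibrating system \cite{La}. Indeed, $BA_v=\diag(-K_v,M)$ is symmetric. Along solutions of \eqref{lin}, this gives
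\begin{equation}\label{dbeta}
\frac{d}{dt}\beta(z,z)=2\lan Mp,p\ran-2\lan K_{v(t)}x,x\ran.
\end{equation}
A direct computation also gives
\begin{equation}\label{pbeta}
\beta(P_vz,P_vz)=\beta(z,z)-2\lan K_vx,x\ran.
\end{equation}

\begin{lem}\label{lem:S}
Let $D$ be positive definite or zero.
\begin{itemize}
\item[(i)] $\Sb$ is a connected semigroup, and both $S$ and $\Sb$ are invariant under $X\mapsto X^*$.
\item[(ii)] A state $z\neq0$ is trapped if and only if $\Sb z\subset N\times\RR^n$.
\item[(iii)] $P_v\in\Sb$ for $v\in V$. If $D$ is positive definite, then $\Sb$ also contains the projection
\[
\Pi(x,p):=(x+D^{-1}Mp,\ 0).
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) Shrinking all times to zero joins any element of $S$ to $I$ within $S$. Since $A_v^*=A_v$, the operation $*$ just reverses the order of the factors of a product.

(ii) On a bounded interval, a co-contraction is the weak-$*$ limit of its averages over finer and finer partitions. These are step functions with values in $V$. By Proposition \ref{prop:weak}, all transition matrices of \eqref{lin} lie in $\Sb$. The claim follows because $N$ is closed.

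(iii) We have $P_v=\lim_{\ep\to0}e^{\ep A_{v/\ep}}$ and $\Pi=\lim_{t\to\infty}e^{tA_0}$.
\end{proof}

Thus $P_v$ describes a short pulse and $\Pi$ a long rest. The next lemma is the main step. It combines reversal with a standard device for matrix semigroups, the choice of an element of least rank.

\begin{lem}\label{lem:rank}
Let $D$ be positive definite, and suppose that the least rank $k$ of an element of $\Sb$ is positive. Then there is $X\in\Sb$ of rank $k$ whose image $L$ lies in $\RR^n\times\{0\}$, and every nonzero element of $L$ is trapped.
\end{lem}

\begin{proof}
Multiply an element of rank $k$ on the left by $\Pi$. The result $X$ still has rank $k$, by minimality, and its image $L$ lies in $\RR^n\times\{0\}$. For $Y\in\Sb$, the matrix
\[
(YX)^*YX=B^{-1}X^T(Y^TBY)X
\]
belongs to $\Sb$. Its rank equals the rank of the form $\beta(Y\cdot,Y\cdot)$ on $L$. By minimality, this form is nondegenerate on $L$ for every $Y\in\Sb$. For $Y=I$ it is $\lan Dx,x'\ran$, which is positive definite. Since $\Sb$ is connected, the form is positive definite for every $Y\in\Sb$.

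Let $z\in L\setminus\{0\}$, $Y\in\Sb$ and $Yz=(x,p)$. For $v\in V$ and $s>0$, \eqref{pbeta} yields
\[
0<\beta(P_{sv}Yz,P_{sv}Yz)=\beta(Yz,Yz)-2s\lan K_vx,x\ran.
\]
Letting $s\to\infty$, we obtain $x\in N$. Hence $z$ is trapped.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(d)$\Rightarrow$(b). By Lemma \ref{lem:rank}, $0\in\Sb$. Hence some step function $v:[0,T]\to V$ has a transition matrix of norm less than one. Multiply $v$ by a smooth cut-off function that vanishes near the jumps and the endpoints and equals one outside a small set. By Proposition \ref{prop:weak}, the norm stays below one. Extend the result periodically and apply Proposition \ref{prop:lin}.

(b)$\Rightarrow$(a) is immediate.

(a)$\Rightarrow$(c). Let $Z_*\to Z_d:=(\theta_d,0)$ be exponentially stable for a program $F$. By Proposition \ref{prop:lin}, there is $T$ with $\|\Phi(j+T,j)\|\le1/2$ for all integers $j\geq0$. Along a subsequence, $F(j+\cdot)$ converges weakly-$*$ in $L^\infty(0,T)$ to some $v$ with nonnegative entries. Integrate \eqref{first} over $[j,j+t]$ and let $j\to\infty$. Since $f_0(Z_d)=0$, we obtain $\int_0^tJ(\theta_d)^Tv\,ds=0$ for all $t\le T$. Thus $v(t)\in V$ almost everywhere.

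The coefficient matrices of the variational equation along $Z_*(j+\cdot)$ converge weakly-$*$ to $f_0'(Z_d)+\sum_iv_i(t)f_i'(Z_d)=A_{v(t)}$. By Proposition \ref{prop:weak}, the transition matrix of \eqref{lin} over $[0,T]$ has norm at most $1/2$. The periodic extension of $v$ drives every state to $0$.

(c)$\Rightarrow$(d). Suppose that $z=(x,p)$ is trapped. We first find a trapped state of the form $(\xi,0)$. If $\Pi Yz\ne0$ for some $Y\in\Sb$, we take $\Pi Yz$. Otherwise, $\Pi z=0$ gives $x\ne0$, and $\Pi P_vz=0$ gives $K_vx=0$ for all $v\in V$. Then $(x,0)$ never moves, and it is trapped.

Along any solution starting from $(\xi,0)$, the right-hand side of \eqref{dbeta} is nonnegative. Hence $\beta(z(t),z(t))\ge\lan D\xi,\xi\ran>0$ for all $t$, and (c) fails.
\end{proof}

\section{Proof of Theorem \ref{thm:load}}\label{sec:pf2}

We start with (ii). Let $x(t)$ solve \eqref{lin} with $D=M$, and put $y(s):=x(t)$, where $s=1-e^{-t}$. Then
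\[
My''+K_{e^{2t}v(t)}\,y=0,
\]
with the same initial state. So a state that is trapped for the undamped equation is also trapped for $D=M$, and Theorem \ref{thm:main} gives (ii).

For (i), long rests are of no use, because the load may be destabilizing. We first show that co-contractions realize a whole group of transition matrices of the undamped equation. We then run these co-contractions quickly to imitate a spring.

\subsection{The undamped equation}

Fix a posture satisfying (A1) and (A2). After a linear change of coordinates, $M=I$ there. In this subsection we put $D=0$ in the notation of Section \ref{sec:pf1}. Then $B$ is orthogonal, $\beta(z,z)=2\lan x,p\ran$, and
\[
A_v=E+Q(K_v),\qquad E:=\begin{pmatrix}0&I\\0&0\end{pmatrix},\qquad Q(K):=\begin{pmatrix}0&0\\-K&0\end{pmatrix}.
\]
Let $V_+$ consist of $0$ and the elements of $V$ whose entries are all positive. By (A1), it is dense in $V$. Let $S_0$, $\fg$ and $G$ be the semigroup, the Lie algebra and the group generated by $\{A_v\mid v\in V_+\}$, as in Proposition \ref{prop:lie}. The semigroup $S_0$ is path-connected, invariant under $*$, and dense in $\Sb$. The group $G$ preserves the symplectic form $\omega(z,z')=\lan x,p'\ran-\lan p,x'\ran$.

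\begin{lem}\label{lem:alg}
We have $Q(I)\in\fg$, and $\fg$ satisfies the assumptions of Proposition \ref{prop:lie}(ii).
\end{lem}

\begin{proof}
The algebra $\fg$ is generated by $E$ and the $Q(K_v)$. We compute
\begin{gather*}
[E,Q(K)]=\diag(-K,K),\qquad [E,\diag(-K,K)]=-2Q(K)^T,\\
[\diag(-K,K),Q(K')]=Q(KK'+K'K)
\end{gather*}
for symmetric $K$ and $K'$. The $K_v$ have no common null vector $x\neq0$, since $(x,0)$ would be trapped. So some finite sum $W=\sum_j K_{v_j}^2$ is positive definite. By the formulas above, $Q(W^l)\in\fg$ for all $l\ge1$, and the Cayley--Hamilton theorem gives $Q(I)\in\fg$.

Since $E^T=-Q(I)$, the transposes of all generators lie in $\fg$. Finally, bracketing with $\diag(-I,I)\in\fg$ multiplies each generator by $\pm2$, so $\fg=[\fg,\fg]$.
\end{proof}

A subspace is called isotropic if $\omega$ vanishes on it.

\begin{lem}\label{lem:deg}
There is a compact set $\mathcal Y\subset S_0$ such that, for every isotropic subspace $L\neq\{0\}$, the form $\beta$ is degenerate on $YL$ for some $Y\in\mathcal Y$.
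\end{lem}

\begin{proof}
Fix $L$. The map $(x,p)\mapsto p$ is injective on $e^{sQ(I)}L$ unless $L$ contains a nonzero vector $(x_s,sx_s)$. By isotropy, vectors $x_s$ belonging to different $s$ are orthogonal. So at most $n$ values of $s$ are exceptional.

Injectivity of this map on $YL$ is the nonvanishing of a Gram determinant, which is a real-analytic function of $Y\in G$. We have just seen that this function is not identically zero. Since $S_0$ has interior points, it is nonzero at some $Y_0\in S_0$. Now
\[
\beta(e^{tE}z,e^{tE}z)=2\lan x,p\ran+2t|p|^2,
\]
so $\beta$ is positive definite on $Y_1L$, where $Y_1:=e^{tE}Y_0$ and $t$ is large.

By (A2), a nonzero element of $L$ can be moved by $\Sb$ to a state with $\lan K_vx,x\ran>0$ for some $v\in V$. By \eqref{pbeta}, a strong pulse then makes $\beta$ negative. By density, $\beta$ takes a negative value on $Y_2L$ for some $Y_2\in S_0$.

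Join $Y_1$ to $Y_2$ by a path in $S_0$. The properties of $Y_1$ and $Y_2$ persist for all subspaces $L'$ close to $L$. For each such $L'$, the form $\beta$ is therefore degenerate on $YL'$ at some point $Y$ of the path. The isotropic subspaces of each dimension form a compact set, so finitely many paths suffice.
\end{proof}

For $X\in G$, let $\lambda_1\ge\dots\ge\lambda_{2n}$ be the logarithms of its singular values. Since $X$ is symplectic, $\lambda_{2n+1-j}=-\lambda_j$. We set
\[
\Psi(X):=\sum_{k=1}^n\log\|{\wedge^k}X\|=\sum_{k=1}^n(\lambda_1+\dots+\lambda_k),
\]
so that $\lambda_1\le\Psi(X)\le n^2\lambda_1$. The next lemma doubles a program while less than doubling its growth. Lowering growth by a cancellation at a gap between singular values is an idea familiar from Bochi and Viana \cite{BV}.

\begin{lem}\label{lem:double}
There is a constant $c$ such that for each $X\in G$ some $Y\in\mathcal Y$ satisfies
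\[
\Psi\bigl((YX)^*YX\bigr)\le(2-n^{-3})\Psi(X)+c.
\]
\end{lem}

\begin{proof}
Write $X':=(YX)^*YX$. For all $Y\in\mathcal Y$ and $j\le n$, we have
\begin{equation}\label{submult}
\log\|{\wedge^j}X'\|\le2\log\|{\wedge^j}X\|+c',
\end{equation}
with $c'$ independent of $X$ and $Y$. This settles the case $\lambda_1=0$.

Let $\lambda_1>0$. Since $\lambda_{n+1}\le0$, there is $k\le n$ with
\[
\delta:=\lambda_k-\lambda_{k+1}\ge\lambda_1/n\ge n^{-3}\Psi(X).
\]
In particular, $\lambda_k>0$. Write $X=U\Lambda U'$ with $U,U'$ orthogonal and $\Lambda=\diag(e^{\lambda_j})$. The first $k$ columns of $U$ are eigenvectors of the symplectic matrix $XX^T$ with eigenvalues greater than one. Hence they span an isotropic subspace $L$. Choose $Y$ for this $L$ by Lemma \ref{lem:deg}.

Up to orthogonal factors, $X'$ equals $\Lambda W\Lambda$, where $W:=U^TY^TBYU$. The matrix $W$ is bounded independently of $X$, and its leading $k\times k$ minor vanishes. So the leading $k\times k$ minor of $\Lambda W\Lambda$ is zero, and every other one is at most a constant times $e^{2(\lambda_1+\dots+\lambda_k)-\delta}$ in modulus. Thus, after enlarging $c'$, we may subtract $\delta$ from the right-hand side of \eqref{submult} for $j=k$. Summing over $j$ proves the lemma.
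\end{proof}

The remaining growth will be removed by spreading a small correction over many factors, in the manner of Franks \cite{Fr}.

\begin{lem}\label{lem:shrink}
Let $O$ be a neighborhood of $I$ in $G$. For every sufficiently small $\eta>0$ the following holds. If $X,Y\in G$ and $\log\|XY\|\ge2\eta$, then some $u\in O$ satisfies
\[
\log\|XuY\|\le\log\|XY\|-\eta.
\]
\end{lem}

\begin{proof}
By Proposition \ref{prop:lie}(ii), we write $Y=e^{H_1}U_1$ and $Xe^{H_1}=U_2e^{H_2}$. The spectrum of $H_2$ is symmetric about $0$, so $\|H_2\|=\log\|XY\|$. With $H:=-2\eta H_2/\|H_2\|$, we have
\[
\log\|Xe^{H_1}e^H\|=\log\|XY\|-2\eta.
\]
The operator $[H_1,\cdot\,]$ on $\fg$ is self-adjoint for the Frobenius inner product. Decompose $H=H^-+H^0+H^+$ according to the signs of its eigenvalues. Transposition reverses these signs, so $(H^+)^T=H^-$. Hence $\Omega:=H^--H^+$ is skew-symmetric, and $H+\Omega=H^0+2H^-$.

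Conjugation by $e^{H_1}$ does not increase the Frobenius norm of $H^0+2H^-$. Therefore
\[
u:=\exp\bigl(e^{H_1}(H+\Omega)e^{-H_1}\bigr)\in G
\]
lies in $O$ for small $\eta$, uniformly in $X$ and $Y$. Finally,
\[
XuY=Xe^{H_1}e^H\cdot e^{-H}e^{H+\Omega}\cdot U_1.
\]
The middle factor differs from the orthogonal matrix $e^\Omega$ by at most $c\eta^2$, where $c$ depends only on $n$. It suffices to take $c\eta\le1$.
\end{proof}

\begin{prop}\label{prop:group}
$S_0=G$.
\end{prop}

\begin{proof}
The interior $\inte S_0$ in $G$ is nonempty and is preserved by multiplication by $S_0$ on either side. Take $X\in\inte S_0$ and set $X_0:=X^*X\in\inte S_0$. Using Lemma \ref{lem:double}, we define
\[
X_{r+1}:=(Y_rX_r)^*Y_rX_r=X_r\,Y_r^*Y_r\,X_r.
\]
Then $2^{-r}\Psi(X_r)\to0$. Also, $X_r$ is a product of $2^r$ copies of $X_0$ separated by elements of $S_0$.

Choose a neighborhood $O$ of $I$ with $X_0O\subset\inte S_0$. Take $\eta$ as in Lemma \ref{lem:shrink}, and so small that $e^H\in O$ whenever $H\in\fg$ and $\|H\|\le2\eta$. Fix $r$ with $\log\|X_r\|\le(2^r-1)\eta$.

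As long as the logarithm of the norm of the product is at least $2\eta$, we insert an element of $O$ after the next unused copy of $X_0$, from left to right, and lower it by at least $\eta$. This process stops before the last copy is used. The product is then $Ue^H$ with $U$ orthogonal and $\|H\|<2\eta$. Inserting $e^{-H}$ after the last copy shows that $U\in\inte S_0$.

We finish with the usual recurrence argument \cite{JS,ST}. Since $U$ is orthogonal, $U^{-j}$ is arbitrarily close to $U$ for suitable $j\ge1$. For such $j$ we have $U^{-j}\in\inte S_0$, and so $I=U^{-j}U^j\in\inte S_0$. Since $G$ is connected, $S_0=G$.
\end{proof}

\subsection{Construction of the program}

From now on, all coefficients are evaluated along $\theta_r(t)$. By (A1), the orthogonal projection $\pi(t)$ onto $\ker J^T$ is smooth. Using $\pi(t)$ and a partition of unity, we obtain a smooth $T$-periodic internal force $v_0(t)$ with positive entries. For a large constant $k$, the program
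\[
F_0:=-J(J^TJ)^{-1}(M\ddot\theta_r+C\dot\theta_r+D\dot\theta_r+g)+kv_0
\]
has positive entries. If $v(t)$ is any internal force at $\theta_r(t)$, then $\theta_r$ solves \eqref{meq} with $F=F_0+v$. By \eqref{coriolis}, the variational equation is
\begin{equation}\label{var}
M\ddot x+(2C+D)\dot x+R(t)x+K_{v(t)}x=0,
\end{equation}
where $R$ is smooth, $T$-periodic and independent of $v$.

\begin{lem}\label{lem:kick}
Let $t_0\in(0,T)$ and $\kappa>0$. For small $\ep>0$ there is a bounded piecewise smooth internal force $v(t)$ along $\theta_r$, defined on an interval of length $O(\ep)$ centered at $t_0$, such that the transition matrix of \eqref{var} over this interval tends to the map $(x,p)\mapsto(x,p-\kappa x)$ as $\ep\to0$.
\end{lem}

\begin{proof}
The limit map is unaffected by linear changes of coordinates, so we may assume $M=I$ at $t_0$. We use the previous subsection at the posture $\theta_r(t_0)$.

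Let $S^{(j)}$ be the set of products of $j$ factors $e^{tA_w}$ with $0\le t\le j$ and $w\in\{0\}\cup(V\cap[1/j,j]^m)$. These sets are compact and increasing, and their union is $G$ by Proposition \ref{prop:group}. By Baire's theorem, one of them has an interior point. Multiplying by the inverse of this point, we see that some $S^{(j)}$ is a neighborhood of $I$. Fix this $j$.

For small $\ep$, there is thus a step function $w$ on an interval $[0,\ell]$, $\ell\le j^2$, with values in $\{0\}\cup(V\cap[1/j,j]^m)$, such that the solution of $\Gamma'=A_{w(s)}\Gamma$, $\Gamma(0)=I$, satisfies
\[
\Gamma(\ell)=e^{\ep\kappa Q(I)/2}.
\]
Although $w$ and $\ell$ depend on $\ep$, their bounds do not, so the estimates below are uniform. Extend $w$ evenly to $[-\ell,\ell]$. Then $\Gamma(-s)=\sigma\Gamma(s)\sigma$ with $\sigma:=\diag(I,-I)$. In particular, $\Gamma(-\ell)=e^{-\ep\kappa Q(I)/2}$, and the upper left block $a(s)$ of $\Gamma(s)$ is even.

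For $t=t_0+\ep s$ and $|s|\le\ell$, we put
\[
v(t):=\ep^{-2}\pi(t)w(s).
\]
Its entries are nonnegative for small $\ep$, so it is an internal force at $\theta_r(t)$. We expand
\[
(M^{-1}K_{\pi(t)w})(\theta_r(t))=K_w(\theta_r(t_0))+\ep sK'_w+O(\ep^2),
\]
where the matrix $K'_w$ is linear in $w$. Let $R_1$ be the value of $2C+D$ at $t_0$. In the variable $\zeta=(x,\ep\dot x)$, equation \eqref{var} becomes
\[
\frac{d\zeta}{ds}=\bigl(A_{w(s)}+\ep\mathcal R(s)+O(\ep^2)\bigr)\zeta,\qquad
\mathcal R(s):=\begin{pmatrix}0&0\\-sK'_{w(s)}&-R_1\end{pmatrix}.
\]
Its transition matrix from $-\ell$ to $\ell$ is
\[
\Gamma(\ell)\bigl(I+\ep\Xi+O(\ep^2)\bigr)\Gamma(-\ell)^{-1}=I+\ep\bigl(\kappa Q(I)+\Xi\bigr)+O(\ep^2),\qquad
\Xi:=\int_{-\ell}^{\ell}\Gamma^{-1}\mathcal R\Gamma\,ds.
\]
The first block column of $\Gamma$ consists of $a$ and $a'$. Since $\Gamma$ is symplectic, the lower right block of $\Gamma^{-1}$ is $a^T$. So the lower left block of $\Xi$ is
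\[
-\int_{-\ell}^{\ell}a^T\bigl(sK'_{w(s)}a+R_1a'\bigr)\,ds=0,
\]
because the integrand is odd. Returning to $(x,\dot x)$ divides the lower left block of the transition matrix by $\ep$ and multiplies the upper right block by $\ep$. The result is $I+\kappa Q(I)+O(\ep)$.
\end{proof}

We compare \eqref{var} with the equation of a limb tied to $\theta_r$ by a spring:
\begin{equation}\label{spring}
M\ddot x+(2C+D)\dot x+R(t)x+\kappa Mx=0.
\end{equation}

\begin{lem}\label{lem:spring}
For large $\kappa$, all solutions of \eqref{spring} decay exponentially.
\end{lem}

\begin{proof}
With $u:=\dot x+M^{-1}Cx$, equation \eqref{spring} reads
\[
M\dot x+Cx=Mu,\qquad M\dot u+Cu=-Du-\kappa Mx+\tilde R(t)x,
\]
where $\tilde R$ is bounded and independent of $\kappa$. Choose $\gamma>0$ with $D\ge2\gamma M$ along $\theta_r$, and set
\[
e:=\lan Mu,u\ran+\kappa\lan Mx,x\ran,\qquad W:=\frac e2+\gamma\lan Mx,u\ran.
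\]
By \eqref{coriolis},
\[
\dot W=-\lan Du,u\ran+\lan\tilde Rx,u\ran+\gamma\bigl(\lan Mu,u\ran-\kappa\lan Mx,x\ran-\lan Du,x\ran+\lan\tilde Rx,x\ran\bigr).
\]
For $\kappa\ge1$, it follows that $\dot W\le-(\gamma-c\kappa^{-1/2})e$ and $|W-e/2|\le c\kappa^{-1/2}e$, with $c$ independent of $\kappa$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:load}(i)]
Fix $\kappa$ as in Lemma \ref{lem:spring}. The monodromy matrix of \eqref{spring} then has spectral radius less than one.

Divide $[0,T]$ into $j$ equal intervals. Let \eqref{var} run with $v=0$, and apply the map $(x,p)\mapsto(x,p-(\kappa T/j)x)$ at each midpoint. On each interval, the resulting matrix differs from the transition matrix of \eqref{spring} by $O(j^{-2})$. Hence, for large $j$, the product over $[0,T]$ has spectral radius less than one.

Fix such a $j$. Replace each of the $j$ maps by the internal force of Lemma \ref{lem:kick}, with $\kappa T/j$ in place of $\kappa$. For small $\ep$, the spectral radius stays below one. By Proposition \ref{prop:weak}, it also does so when $v$ is smoothed by cut-off functions vanishing near its jumps. Extend $v$ periodically. By Proposition \ref{prop:lin}, $F=F_0+v$ has the required properties.
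\end{proof}

\section{Proofs of Theorems \ref{thm:geo} and \ref{thm:tests}}\label{sec:pf3}

We first note a simple source of trapped states.

\begin{lem}\label{lem:cone}
If a closed convex cone $\mathcal C$ with $\{0\}\neq\mathcal C\subset N$ is mapped into itself by all the matrices $-M^{-1}K_v$, $v\in V$, then (A2) fails.
\end{lem}

\begin{proof}
For $D=0$, each $A_v$ maps $\mathcal C\times\mathcal C$ into itself. By the power series, so does $e^{tA_v}$ for $t\geq0$. Now apply Lemma \ref{lem:S}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geo}]
(i) If $N=\{0\}$, a trapped solution would vanish identically. So (d) and (A2) hold.

To construct the pulses, we note that
\begin{equation}\label{pulse}
\Pi P_v(x,0)=\bigl((I-D^{-1}K_v)x,\ 0\bigr),
\end{equation}
which does not involve $M$. Let $X$ be a product of $r$ matrices of the form $I-D^{-1}K_v$, with image $L\ne\{0\}$. The same factors in reverse order have product $D^{-1}X^TD$. Since $N=\{0\}$, some $K_v$ takes a positive value on $L$. So the form $D-sK_v$ is degenerate on $L$ for some $s>0$. Then
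\[
(D^{-1}X^TD)(I-D^{-1}K_{sv})X=D^{-1}X^T(D-sK_v)X
\]
is a product of $2r+1$ such matrices, and its rank is smaller than that of $X$.

Starting from $X=I$, we reach $0$ after at most $n$ steps. We thus find $v_1,\dots,v_r\in V$, $r\le2^n-1$, such that
\[
\Pi P_{v_r}\Pi\cdots\Pi P_{v_1}\Pi=0\quad\text{for every } M.
\]
Replace each $\Pi$ by a rest of length $1/\ep$, and each $P_{v_j}$ by the tension $v_j/\ep$ held for time $\ep$. The limits in Lemma \ref{lem:S}(iii) are uniform for $M\in\mathcal M$. For small $\ep$, the monodromy matrix therefore has norm less than one for all $M\in\mathcal M$.

(ii) The change of lengths preserves $V$ and replaces $K_v$ by $\tilde K_v=K_v-2\ep(\sum_iv_i)I$. Take a unit vector $\xi\in N$. Then $\lan\tilde K_v\xi,\xi\ran\le-2\ep|v|$. On a sufficiently narrow closed circular cone $\mathcal C$ around $\xi$, we have
\[
\lan\tilde K_vx,x\ran\le0\quad\text{and}\quad\lan\tilde K_vx,\xi\ran\le-\ep|v||x|\qquad\text{for } v\in V.
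\]
Put $M^{-1}:=\xi\xi^T+\delta I$. For small $\delta>0$ and all $x\in\mathcal C$, $v\in V$,
\[
-M^{-1}\tilde K_vx=|\lan\tilde K_vx,\xi\ran|\,\xi-\delta\tilde K_vx\in\mathcal C.
\]
Lemma \ref{lem:cone} and Theorem \ref{thm:load}(ii) give the claim with $D=M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tests}]
We write $\lan x,y\ran_M:=\lan Mx,y\ran$. The matrices $M^{-1}K_v$ are self-adjoint for this inner product.

(i) We have $N=\{0\}$ if some $K_v$ is positive, and $N=\RR$ otherwise.

(ii) If $N=\RR^2$, every nonzero state is trapped. Suppose that there is an invariant sector. Its dual cone for $\lan\cdot,\cdot\ran_M$ is invariant too. The intersection $\mathcal C$ of the two is invariant and contains the bisector of the sector for this inner product. For $x\in\mathcal C$, we have $-\lan K_vx,x\ran=\lan-M^{-1}K_vx,x\ran_M\ge0$. By Lemma \ref{lem:cone}, (A2) fails.

Conversely, suppose that (A2) fails, and take $D=M$. Then $0\notin\Sb$, since otherwise the proof of (d)$\Rightarrow$(b) would contradict Theorem \ref{thm:load}(ii). Let $X$, $L$ and $k$ be as in Lemma \ref{lem:rank}. If $k=2$, then $N=\RR^2$. If $k=1$, let $z=(\xi,0)$ span $L$. For $Y\in\Sb$, we have $X^*YX\ne0$, that is, $\beta(z,Yz)\ne0$. By connectedness, $\beta(z,Yz)>0$.

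Take $Y=\Pi P_{sv_r}\cdots\Pi P_{sv_1}$, divide by $s^r$, and let $s\to\infty$. By \eqref{pulse}, $\lan\xi,W\xi\ran_M\ge0$ for every product $W$ of matrices $-M^{-1}K_v$, including the empty product. By self-adjointness, any two vectors $W\xi$ and $W'\xi$ have a nonnegative inner product. The closed convex cone generated by these vectors is therefore an invariant sector of angle less than $\pi$.

(iii) The internal forces of pair $j$ are $k_j(q_{j,2}',-q_{j,1}')$ with $k_j\ge0$. Hence (A1) holds, and $K_v=\diag(k_1w_1,\dots,k_nw_n)$. If all $w_j$ in some component are negative, then any nonzero state supported on that component is trapped.

Now let every component contain a joint with $w_j>0$, and suppose that $z$ is trapped for $D=0$. Let $\mathcal I$ be the set of $j$ such that $x_j=0$ for all $(x,p)\in\Sb z$. By the definition of $N$, it contains every $j$ with $w_j>0$. For $j\in\mathcal I$, applying $e^{tA_0}$ shows that also $p_j=0$ on $\Sb z$. A pulse of pair $l$ changes $p_j$ by $-(M^{-1})_{jl}k_lw_lx_l$. So $l\in\mathcal I$ whenever $(M^{-1})_{jl}\ne0$.

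Thus $M^{-1}$, and hence $M$, is block diagonal with respect to $\mathcal I$ and its complement. So $\mathcal I$ is a union of components, and it meets each of them. This forces $z=0$, a contradiction.

(iv) Let $\mathcal T$ consist of $0$ and the trapped states. It is closed, and it is invariant under real scalars and under $\Sb$. Let $\mathcal X\subset N$ be the closure of the set of its position components. If $(x,p)\in\mathcal T$, then
\[
(0,Hx)=-\lim_{s\to\infty}s^{-1}P_{sv}(x,p)\in\mathcal T.
\]
The position component of $t^{-1}e^{tA_0}(0,Hx)$ tends to $Hx$ as $t\to0$. Hence $H\mathcal X\subset\mathcal X$, and
\[
\lan H^{2j+1}x,x\ran_M=\lan K_vH^jx,H^jx\ran\le0\quad\text{for } x\in\mathcal X,\ j\ge0.
\]
Letting $j\to\infty$, we see that $\mathcal X$ is $M$-orthogonal to the eigenspace of the largest eigenvalue of $H$.

Let $W_1$ and $W_2$ be the position and velocity projections of the linear span of $\mathcal T$. We have shown that $W_1\ne\RR^n$ and $HW_1\subset W_2$. The span is invariant under $A_0$, so $W_2\subset W_1$ and $M^{-1}DW_2\subset W_2$. Since $H$ is invertible, $W_1=W_2$, and this subspace is invariant under both $H$ and $M^{-1}D$. It must be $\{0\}$, so no state is trapped.
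\end{proof}

\section{Stable and unstable cases}\label{sec:ex}

We close with examples that can be checked by hand. Consider a planar chain and a straight piece of muscle of length $\ell>0$ and unit direction $u$. The vector between its ends is a sum $\sum_ly_l$, where $y_l$ is fixed in link $l$: we go from one end to the next joint, then from joint to joint, and finally to the other end. Put $a_l:=\lan y_l,u\ran$, so that $\ell=\sum_la_l$. If link $l$ rotates at the constant rate $\omega_l$, the second derivative of the length is
\begin{equation}\label{hess}
\frac1\ell\Bigl(\sum_la_l\omega_l\Bigr)^2-\sum_la_l\omega_l^2=-\frac1\ell\sum_{l<l'}a_la_{l'}(\omega_l-\omega_{l'})^2.
\end{equation}

\subsection{Stable cases}

\begin{example}
Take a 2-link-6-muscle arm with $g\equiv0$ in the straight posture $\theta_d=0$. The shoulder is at $(0,0)$ and the elbow at $(1,0)$. A pair of straight muscles joins the points $(-a,\pm d)$ of the base to the points $(1+b,\pm d)$ attached to the forearm, where $d>0$. By symmetry, equal tensions in the pair are balanced. By \eqref{hess}, each of the two muscles has the Hessian form
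\[
-\frac{ax_1^2+bx_2^2+ab(x_1+x_2)^2}{|a+1+b|}.
\]
We use three pairs, with $(a,b)=(1,-\frac13)$, $(-\frac13,1)$ and $(-3,-3)$. The matrices $K_v$ are then exactly the nonnegative combinations of
\[
K_1=\begin{pmatrix}-2&1\\1&2\end{pmatrix},\qquad
K_2=\begin{pmatrix}2&1\\1&-2\end{pmatrix},\qquad
K_3=\begin{pmatrix}-2&-3\\-3&-2\end{pmatrix}.
\]
For each $j$, the values of $\lan K_jx,x\ran$ at $x=(1,0)$, $(0,1)$ and $(1,-1)$ add up to $-2$. By Proposition \ref{prop:const}, every nonzero constant internal force makes $\theta_d$ unstable.

On the other hand, put $y=(x_1,x_2,-x_1-x_2)$. Then $\lan K_jx,x\ran=|y|^2-4y_j^2$ and $\min_jy_j^2\le|y|^2/6$. Hence $N=\{0\}$, and $\theta_d$ is stabilizable for all $M$ and $D$. For $D=I$, we have
\[
(I-K_3)(I-K_1)(I-K_3)=\begin{pmatrix}3&3\\3&3\end{pmatrix}\begin{pmatrix}3&-1\\-1&-1\end{pmatrix}\begin{pmatrix}3&3\\3&3\end{pmatrix}=0.
\]
So it suffices to repeat short pulses of pairs $3$, $1$, $3$, with integrated stiffnesses $K_3$, $K_1$, $K_3$, separated by long rests.
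\end{example}

\begin{example}
Take a planar two-link arm with one antagonistic pair at each joint, as in Theorem \ref{thm:tests}(iii). Give the shoulder an arrangement with $w_1>0$, which is the kind that \cite{KKGM} constructs with routing points. Give the elbow a destabilizing arrangement, with $w_2<0$. We have
\[
M_{12}=I_2+m_2L_1r_2\cos\theta_2,
\]
where $L_1$ is the length of the upper arm, $m_2$ is the mass of the forearm, $I_2$ is its moment of inertia about the elbow, and its center of mass lies on its axis at distance $r_2$ from the elbow. Thus $M_{12}>0$ for $|\theta_2|\le\pi/2$. By Theorem \ref{thm:load}, every posture and every smooth periodic movement in the region where these inequalities hold can be made exponentially stable under gravity, with no sensor and no slack muscle.
\end{example}

\subsection{An unstable case}

\begin{example}
Suppose that, at $\theta_d$, every straight piece of every muscle of a planar chain runs forward along the links it spans, in the sense that all $a_l\ge0$. By \eqref{hess}, every $\nabla^2q_i$ is negative semidefinite, so $N=\RR^n$. If $g\equiv0$, Theorem \ref{thm:main} shows that $\theta_d$ is not stabilizable. This holds for any number of muscles and routing points, for all $M$ and $D$, and for every time course of the tensions.
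\end{example}

\end{document}
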